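\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,times}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}

\title{The gradient complexity of logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the square loss, the conjugate gradient method profits from the decay of the eigenvalues of the covariance matrix, and converges at rate $O(1/k^3)$ as soon as the inputs are bounded. For the logistic loss, the standard guarantee is the rate $O(1/k^2)$ of accelerated gradient descent. In this paper, we show that the rates of the square loss can be attained for the logistic loss. We determine, for every matrix $\Sigma$ and up to universal constants, the number of gradients that a deterministic method needs to minimize convex functions whose Hessians are dominated by $\Sigma$. For logistic regression, this gives the optimal rate $1/k^3$, and the cube root of the condition number in the regularized case. We then use a Frobenius-norm form of self-concordance to replace $\Sigma$ by the Hessian at the solution. Up to logarithmic factors, the number of gradients is then the cost of a single weighted least-squares problem, plus the number of Newton steps of accelerated second-order methods.
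\end{abstract}

\section{Introduction}

The cost of least-squares regression with gradient methods depends on the whole spectrum of the covariance matrix. The conjugate gradient method spends one iteration on each large eigenvalue, treats the others at the accelerated rate, and these two costs \emph{add up}~\cite{axelsson}. If the inputs have norm at most $R$ and the solution has norm at most $D$, precision $\eps$ is thus reached after $O((R^2D^2/\eps)^{1/3})$ gradients, in any dimension.

This argument uses polynomials of a fixed Hessian, and it is lost for other losses. For logistic regression, the general theory of convex optimization offers either $O((R^2D^2/\eps)^{1/2})$ gradients by acceleration~\cite{nesterov}, or a number proportional to the dimension by cutting planes~\cite{levin,newman,ny}. Some methods do exploit a decaying spectrum~\cite{liu} or a moderate dimension~\cite{jiang,mokhtari}. They assume a Lipschitz-continuous Hessian and, to our knowledge, do not recover the bound of the quadratic case.

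A different route goes through Newton's method. Bach~\cite{bach} observed that the logistic regression objective $F$ satisfies a variant of self-concordance: for all $w,v$, the function $g:t\mapsto F(w+tv)$ is such that
\begin{equation}
\label{eq:qsc}
|g'''(t)|\leqslant R\|v\|_2\, g''(t).
\end{equation}
He used it to show that, statistically, logistic regression behaves like one weighted least-squares problem. The same inequality has since led to globally convergent second-order methods~\cite{sun,karimireddy,marteau}. The accelerated ones solve about $(RD)^{2/3}$ weighted least-squares problems, each with a new Hessian~\cite{carmon,doikov}. When only gradients are available, the direct implementation \emph{multiplies} this number by the cost of a linear system. (Trade-offs between Hessians and gradients under other regularity assumptions are studied in~\cite{zhang}.)

In this paper, we show that the reduction to one least-squares problem also holds for the number of gradients. In Section~\ref{sec:method}, we introduce a method in which the costs of cutting planes and of acceleration add up, and we prove that it is minimax optimal for every upper bound $\Sigma$ on the Hessians (Theorem~\ref{theo:minimax}). In Section~\ref{sec:log}, we deduce that logistic regression has the complexity $(R^2D^2/\eps)^{1/3}$ of the square loss (Theorem~\ref{theo:log}). In Section~\ref{sec:self}, we strengthen \eq{qsc} and obtain a bound in which only the Hessian at the solution appears, with an additive term of order $(RD)^{2/3}$ (Theorem~\ref{theo:local}). All proofs are in the appendices.

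\paragraph{Notation.} We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|v\|_B=(v^\top Bv)^{1/2}$, and $\preccurlyeq$ for the order on symmetric matrices. The matrix $\max(I,S)$ is obtained from the symmetric matrix $S$ by raising to one all eigenvalues below one, and $\log_+=\max(\log,0)$.

A \emph{query} at $w$ returns $F(w)$ and the gradient $F'(w)$. As in~\cite{ny}, methods are deterministic, they work in exact arithmetic, and only their queries are counted.

\section{Cutting planes and acceleration}
\label{sec:method}

In this section, $F:\rb^p\to\rb$ is any differentiable convex function. Given $D,\eps>0$, we look for $w\in\rb^p$ such that
\begin{equation}
\label{eq:goal}
F(w)\leqslant \min_{\|w_\circ\|_2\leqslant D}F(w_\circ)+\eps .
\end{equation}
The output is not required to lie in the ball. When $F$ has a minimizer of norm at most $D$, this is usual unconstrained minimization.

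\subsection{Functions with dominated Hessians}

Let $\Sigma\succcurlyeq0$ have eigenvalues $\sigma_1\geqslant\dots\geqslant\sigma_p$. We consider the following assumption, which means $F''(w)\preccurlyeq\Sigma$ for all $w$ when $F$ is twice differentiable:
\begin{itemize}
\item[\textbf{(A1)}] \emph{Dominated Hessians}: for all $w,v$, $F(w+v)\leqslant F(w)+F'(w)^\top v+\frac12v^\top\Sigma v$.
\end{itemize}
Our results are expressed through
$$
\Lambda_\Sigma(\mu)=\sum_{j=1}^p\log_+\frac{\sigma_j}{\mu},
\qquad
\Phi(\Sigma,D,\eps)=\inf_{\mu>0}\Big\{\Lambda_\Sigma(\mu)+D\sqrt{\mu/\eps}\Big\}.
$$
The first term in $\Phi$ is the cost of cutting planes on the eigenvalues above $\mu$, and the second is the cost of acceleration on the others. We will use two elementary facts:
\begin{eqnarray}
\label{eq:t}
t>\Phi(\Sigma,D,\eps)&\Rightarrow&\Lambda_\Sigma(\eps t^2/D^2)\leqslant t,\\
\label{eq:trace}
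\Phi(\Sigma,D,\eps)&\leqslant&0.87\,\kappa^{1/3},\quad\mbox{with }\kappa=4D^2\tr(\Sigma)/\eps .
\end{eqnarray}
The first holds because $\Lambda_\Sigma$ is non-increasing. For the second, use $\log_+u\leqslant u/e$ and take $\mu=\eps\kappa^{2/3}/(4D^2)$.

\subsection{Descents, cuts and dilations}
\label{sec:algo}

Besides $D$ and $\eps$, the method takes a starting point $\bar w_0$, a bound $\Delta>0$ on the initial error, and a number $b>0$. Let $\tau=6D\sqrt{b\eps}$, let $\gamma$ be the centered Gaussian distribution on $\rb^p$ with covariance $\frac{\tau}{144b}I$, and let
$$
\varphi(u)=u^2e^{-\tau/u}\ \mbox{ for }u>0,\qquad\varphi(u)=0\ \mbox{ for }u\leqslant0 .
$$
The function $\varphi$ is non-decreasing and log-concave. The method maintains a point $\bar w$, a polyhedron $K\subset\rb^p\times\rb$ and a matrix $B$. Initially, $\bar w=\bar w_0$, $K=\{(z,r):r\geqslant F(\bar w_0)-\Delta\}$ and $B=bI$. Its belief about the solution $z$ and the optimal value $r$ is the finite log-concave measure
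$$
\nu(dz,dr)=1_K(z,r)\,\varphi\big(F(\bar w)-r\big)\,\gamma(dz)\,dr .
$$
If $\nu=0$, the method stops. Otherwise, an iteration computes the center of gravity $(c,\rho)$ of $\nu$, and sets
$$
\Gamma=F(\bar w)-\rho\in(0,\Delta],\qquad
\delta=\frac{\Gamma^2}{2\Gamma+\tau},\qquad
w=\bar w+\frac{2\delta}{\Gamma}(c-\bar w).
$$
It queries $w$, sets $g=F'(w)$ and $d=F(w)-F(\bar w)+2\delta$, and ends in one of three ways.
\begin{itemize}
\item \emph{Descent.} As soon as a point queried during the iteration has value at most $F(\bar w)-\delta$, this point replaces $\bar w$ and the iteration ends. This rule has priority over the next two.
\item \emph{Cut.} If $\|g\|_{B^{-1}}\leqslant2d/\sqrt\delta$, intersect $K$ with $\{(z,r):r-\rho\geqslant g^\top(z-c)\}$.
\item \emph{Dilation.} Otherwise, query $w+v$, where $v=-\sqrt\delta\,B^{-1}g/\|g\|_{B^{-1}}$. With $h=F'(w+v)-g$ and $a=h/\|h\|_{B^{-1}}$, replace $B$ by $B+aa^\top$.
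\end{itemize}
The output is $\bar w$. In a dilation, no descent has occurred, so that $d>\delta$ and, by convexity, $h^\top v\geqslant F(w+v)-F(w)-g^\top v>(\delta-d)+2d$. Since also $h^\top v\leqslant\sqrt\delta\,\|h\|_{B^{-1}}$, the vector $a$ is well defined, and
\begin{equation}
\label{eq:dil}
h^\top v>d>\delta,\qquad aa^\top\preccurlyeq\frac{\delta}{(h^\top v)^2}\,hh^\top .
\end{equation}

Descents and cuts both remove a constant fraction of the mass of $\nu$. A cut is only made when it leaves a wide slab around the solution, where the width is measured through $B$. Each dilation can then reduce the guaranteed mass near the solution by a constant factor only. This is why the costs add up in the next proposition, which needs no smoothness (see proofs in Appendix~\ref{app:method}).

\begin{proposition}[Number of iterations]
\label{prop:iter}
Let $\|w_\circ\|_2\leqslant D$ and $F(\bar w_0)\leqslant F(w_\circ)+\Delta$. Assume that $F(\bar w)>F(w_\circ)+\eps$ after $k$ iterations, of which $m$ are dilations. Then $\nu\neq0$ and
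$$
k\leqslant96D\sqrt{b/\eps}+3m+12\log(\Delta/\eps)+1 .
$$
This remains true if iterations query additional points, to which the descent rule applies.
\end{proposition}

\begin{proposition}[Number of dilations]
\label{prop:dil}
If the vectors of the first $m$ dilations satisfy $a_ia_i^\top\preccurlyeq\frac b2M$ for a common matrix $M\succcurlyeq I$, then $m\leqslant3.5\log\det M$.
\end{proposition}

The center of gravity is an integral in a dimension which is at most one plus the number of cuts. Such integrals can be approximated by random walks~\cite{bertsimas,lovasz}, but we make no claim about running times.

\subsection{Minimax optimality}

Let $N(\Sigma,D,\eps)$ be the least number of queries with which a method, which may depend on $\Sigma$, achieves \eq{goal} for all convex functions satisfying \textbf{(A1)}. The following theorem is proved in Appendix~\ref{app:minimax}.

\begin{theorem}[Complexity for dominated Hessians]
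\label{theo:minimax}
For all $p\geqslant1$, $\Sigma\succcurlyeq0$ and $D,\eps>0$,
$$
\big\lfloor\Phi(\Sigma,D,\eps)/23\big\rfloor\ \leqslant\ N(\Sigma,D,\eps)\ \leqslant\ 342\,\Phi(\Sigma,D,\eps)+6 .
$$
The upper bound does not require knowing $\Sigma$: given only $D$, $\eps$ and any $t>\Phi(\Sigma,D,\eps)$, the method of Section~\ref{sec:algo} achieves \eq{goal} with at most $342t+6$ queries. The lower bound already holds for functions with a global minimizer of norm at most $D$.
\end{theorem}

For $\Sigma=LI$, the quantity $\Phi$ is of order $(LD^2/\eps)^{1/2}$ when this number is less than $p$, and of order $p\log\frac{eLD^2}{\eps p^2}$ otherwise. The theorem thus contains the two classical regimes of smooth convex optimization, together with the transition between them.

\paragraph{Comparison with square loss.} For a quadratic function with Hessian $\Sigma$, the conjugate gradient bound is of order $\min_k\{k+D\sqrt{\sigma_{k+1}/\eps}\}$, with $\sigma_{p+1}=0$~\cite{axelsson}. Taking $\mu=\max\{\sigma_{k+1},\eps/D^2\}$, we get for all $k$
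\begin{equation}
\label{eq:cg}
\Phi(\Sigma,D,\eps)\leqslant k\log_+(\sigma_1D^2/\eps)+D\sqrt{\sigma_{k+1}/\eps}+1 .
\end{equation}
Leaving the quadratic case therefore costs at most a logarithmic factor, and often only a constant. If $\sigma_j\leqslant j^{-\alpha}$, then $\Lambda_\Sigma(\mu)\leqslant\alpha\mu^{-1/\alpha}$, and the error after $k$ queries is $O(D^2/k^{2+\alpha})$, as for the conjugate gradient method.

\paragraph{Relationship to previous work.} Most ingredients of the method are classical. Cuts through a center of gravity are due to~\cite{levin,newman}, and are used with log-concave priors in~\cite{gilad}. Space dilation is due to Shor~\cite{shor}. The alternative between a large decrease and a small gradient goes back to Nemirovski~\cite{nemirovski}, and the coupling which defines $w$ to Nesterov~\cite{nesterov}. The closest method is that of Bubeck and Lee~\cite{politician}, which combines centers of localization sets with acceleration, without a bound that depends on the spectrum. The new points are the common potential for descents and cuts, and the additive bound that results. The complexity of smooth problems whose domain and smoothness are measured in different norms was raised as a question in~\cite{guzman}; Theorem~\ref{theo:minimax} gives the answer for all pairs of Euclidean norms.

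\section{Application to logistic regression}
\label{sec:log}

Given observations $(x_i,y_i)\in\rb^p\times\{-1,1\}$, $i=1,\dots,n$, and $\lambda\geqslant0$, let
$$
\hat J_\lambda(w)=\frac1n\sum_{i=1}^n\ell(y_iw^\top x_i)+\frac\lambda2\|w\|_2^2,\qquad\ell(u)=\log(1+e^{-u}).
$$
We make a single assumption on the data:
\begin{itemize}
\item[\textbf{(A2)}] \emph{Bounded inputs}: $\|x_i\|_2\leqslant R$ for all $i$, with $R>0$.
\end{itemize}
Since $\ell''\leqslant1/4$, the function $\hat J_0$ satisfies \textbf{(A1)} with $\Sigma=\frac1{4n}\sum_ix_ix_i^\top$, whose trace is at most $R^2/4$. By \eq{cg}, the conjugate gradient bound for least-squares regression with the same design applies to $\hat J_0$, up to a logarithmic factor. In the worst case over designs, this factor disappears (see proof in Appendix~\ref{app:log}):

\begin{theorem}[Complexity of logistic regression]
\label{theo:log}
Assume \textbf{(A2)}.
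\begin{itemize}
\item[(a)] For $F=\hat J_0$, \eq{goal} is achieved with at most $342(R^2D^2/\eps)^{1/3}+6$ queries.
\item[(b)] If $\eps\leqslant1/8$ and $2\leqslant k+1\leqslant\frac17(R^2D^2/\eps)^{1/3}$, no method achieves this with $k$ queries on all data sets satisfying \textbf{(A2)} with $n=4k$ and $p=2k+2$.
\item[(c)] For $\lambda>0$ and $\eps\leqslant1/2$, the function $\hat J_\lambda$ is minimized to precision $\eps$ with $O\big((1+R^2/\lambda)^{1/3}\log(1/\eps)\big)$ queries, where the constant is universal.
\end{itemize}
\end{theorem}

In (a) and (c), the bounds for accelerated gradient descent have exponent $1/2$ instead of $1/3$. These two upper bounds only use $0\leqslant\ell''\leqslant1/4$, so that they hold, after rescaling, for linear prediction with every smooth convex loss.

The method never sees individual observations. If the data are split arbitrarily between machines, a query is one round in which each machine sends $p+1$ numbers, and the theorem bounds the number of rounds. Incremental methods, which access single observations, are outside of this model.

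\section{Self-concordant analysis}
\label{sec:self}

The matrix $\Sigma$ gives the same weight to all observations. The Hessian at the solution gives exponentially small weights to those which are classified with confidence, and may be much smaller. We now show that it governs the complexity.

\subsection{Self-concordance in Frobenius norm}

We denote by $G(w,w')=\frac12F(w)+\frac12F(w')-F\big(\frac{w+w'}2\big)$ the Jensen gap of $F$, and we consider the following assumption:
\begin{itemize}
\item[\textbf{(A3)}] \emph{Frobenius self-concordance}: $F$ is twice continuously differentiable, and $F''(w)=A(w)^\top A(w)$ for a matrix-valued function $A$ such that, for all $w,w'$,
$$\|A(w)-A(w')\|_F^2\leqslant2R^2\,G(w,w').$$
\end{itemize}
The function $A$ is only used in the analysis. If $F$ is three times differentiable, \textbf{(A3)} implies \eq{qsc} with the same constant, since $g''(t)^{1/2}=\|A(w+tv)v\|_2$ and $G(w,w+tv)=t^2g''(0)/8+o(t^2)$. The operator norm would be enough for this implication. A similar passage to the Frobenius norm was made for barrier functions in~\cite{laddha}.

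\begin{proposition}[Log-partition functions]
\label{prop:examples}
The function $w\mapsto\log\sum_j\exp(w^\top z_j+c_j)$ satisfies \textbf{(A3)} if the finite set of points $z_j$ has diameter at most $R$. Moreover, \textbf{(A3)} is preserved, with the same $R$, by nonnegative linear combinations and by the addition of convex quadratic functions. In particular, under \textbf{(A2)}, $\hat J_\lambda$ satisfies \textbf{(A3)} for all $\lambda\geqslant0$.
\end{proposition}

The assumption thus also covers multi-class logistic regression, and maximum likelihood in exponential families on finite sets.

\subsection{Complexity from the Hessian at the solution}
\label{sec:local}

Under \textbf{(A3)}, the Hessians at two points with similar values differ much only if the midpoint has a markedly lower value. We use this by adding two queries before each dilation.

Let $\bar w_i$ be the value of $\bar w$ at the $i$-th dilation, and let $\pi(i)$ be obtained from $i$ by setting its lowest nonzero binary digit to zero. When the $i$-th dilation is about to be made, the \emph{safeguarded method} first queries
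$$
(\bar w+w)/2\qquad\mbox{and}\qquad(\bar w+\bar w_{\pi(i)})/2 .
$$
If one of these points triggers the descent rule, the iteration is a descent. Otherwise the dilation is made. Restarting this method each time the bound on the error is halved, we obtain (see proof in Appendix~\ref{app:local}):

\begin{theorem}[Complexity from the local Hessian]
\label{theo:local}
Assume \textbf{(A3)}, $F(0)-\inf F\leqslant\Delta_0$ and $0<2\eps<\Delta_0$. Let $w_\circ$ satisfy $\|w_\circ\|_2\leqslant D$ and $F(w_\circ)\leqslant\inf F+\eps$, and let $Q=F''(w_\circ)$. Let $t$ be an integer such that
\begin{equation}
\label{eq:condt}
t>\Phi(Q,D,\eps)\qquad\mbox{and}\qquad t^{3/2}\geqslant4RD\log_2(64t).
\end{equation}
Given only $D$, $\eps$, $\Delta_0$ and $t$, one can find $w$ such that $F(w)\leqslant\inf F+2\eps$ with at most $1700\,t\log_2(\Delta_0/\eps)$ queries.

If $F$ is $\lambda$-strongly convex for a known $\lambda>0$ and $w_\circ$ is its minimizer, the first condition in \eq{condt} may be replaced by $t>\inf_{\mu>0}\{\Lambda_Q(\mu)+\sqrt{8\mu/\lambda}\}$.
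\end{theorem}

Up to logarithmic factors, the number of queries is
$$
1+\Phi(Q,D,\eps)+(RD)^{2/3}.
$$
The middle term is the cost of the single quadratic problem with Hessian $Q$. The last one is the number of linear systems solved in~\cite{carmon,doikov}, each of which now costs only a polylogarithmic number of gradients on average. No constant is exponential in $RD$.

\paragraph{Degrees of freedom.} Let $\hat w_\lambda$ be the minimizer of $\hat J_\lambda$, let $\hat Q=\hat J_0''(\hat w_\lambda)$, and let ${\rm df}(\mu)=\tr\hat Q(\hat Q+\mu I)^{-1}$. We have $\Lambda_{\hat Q+\lambda I}(\mu+\lambda)\leqslant\Lambda_{\hat Q}(\mu)\leqslant2\,{\rm df}(\mu)\log_+(R^2/\mu)$. Up to logarithmic factors, $\hat J_\lambda$ is therefore minimized with
$$
\min_{\mu\geqslant\lambda}\Big\{{\rm df}(\mu)+\sqrt{\mu/\lambda}\Big\}+(R\|\hat w_\lambda\|_2)^{2/3}
$$
queries, given a constant-factor upper bound on $\|\hat w_\lambda\|_2$ and a suitable $t$. The degrees of freedom, which describe the statistical error in~\cite{bach}, thus also bound the cost of optimization.

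\paragraph{Separable data.} Assume that $y_iu^\top x_i\geqslant\eta>0$ for all $i$ and some unit vector $u$. Take $\eps=1/(4n)$, $D=\log(4n)/\eta$ and $w_\circ=Du$. Since $\ell''(s)\leqslant\ell(s)\leqslant e^{-s}$, we have $\hat J_0(w_\circ)\leqslant\eps$ and $\tr Q\leqslant R^2\eps$, so that $\Phi(Q,D,\eps)\leqslant(2RD)^{2/3}$ by \eq{trace}. Any $w$ with $\hat J_0(w)\leqslant2\eps$ separates the data. A separating hyperplane is thus found with $(R/\eta)^{2/3}$ gradients of the logistic loss, up to logarithmic factors.

This exponent is optimal even for methods that may multiply the design matrix by arbitrary vectors on both sides~\cite{kornowski}. It was attained in that stronger model by Karmarkar, O'Carroll and Sidford~\cite{kos}, whose work is the closest to Theorem~\ref{theo:local}. They build low-rank models of the reweighted design matrix, to which we have no access. The idea of controlling the changes of this matrix in Frobenius norm along dyadic intervals is theirs.

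\paragraph{Need for the Frobenius norm.} Theorem~\ref{theo:local} is false if \textbf{(A3)} is replaced by \eq{qsc}. In the following example (see Appendix~\ref{app:counter}), it would predict that $k^{2/3}$ queries are enough, up to logarithmic factors.

\begin{proposition}[Third derivatives along lines are not enough]
\label{prop:counter}
Let $k\geqslant3$, $D=8k\log k$ and $\eps=k^3$. For every method with $k$ queries, there is a convex function $F$ on $\rb^{2k+2}$ for which the output has value larger than $\inf F+2\eps$, although $F$ satisfies \eq{qsc} with $R=12$, $F(0)-\inf F\leqslant3k^6$, and $F$ has a minimizer $w_\circ$ with $\|w_\circ\|_2\leqslant D$ and $\Phi(F''(w_\circ),D,\eps)\leqslant20$.
\end{proposition}

\section{Conclusion}

We have shown that the spectral guarantees of the conjugate gradient method extend, up to at most a logarithmic factor, to all convex functions with dominated Hessians. Logistic regression therefore has the same worst-case gradient complexity as least-squares regression. Self-concordance in Frobenius norm then allows us to use the Hessian at the solution.

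Several questions remain open. First, each of our iterations computes a center of gravity, and it would be useful to obtain the same bounds with the linear algebra of a quasi-Newton method. Second, our lower bounds concern deterministic methods only. Finally, we do not know whether a logarithmic number of Hessian evaluations is enough to remove the term $\Phi(Q,D,\eps)$ from Theorem~\ref{theo:local}.

\appendix

\section{Proofs of optimization results}
\label{app:method}

We use two classical inequalities.
\begin{itemize}
\item \emph{Gr\"unbaum's inequality} (see~\cite{lovasz}): under a log-concave probability density, every half-space containing the center of gravity has probability at least $1/e$.
\item \emph{\v Sid\'ak's inequality}~\cite{sidak}: if $(Z_1,\dots,Z_l)$ is a centered Gaussian vector, then $\mathbb P(\forall i,\,|Z_i|\leqslant s_i)\geqslant\prod_i\mathbb P(|Z_i|\leqslant s_i)$.
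\end{itemize}

\subsection{Proof of Proposition~\ref{prop:iter}}

Let $l=k-m$ be the number of descents and cuts. We bound the total mass $|\nu|$ after $k$ iterations from above and from below.

\paragraph{Upper bound.} The initial mass is $\int_0^\Delta\varphi\leqslant\Delta^3/3$. A dilation leaves $\nu$ unchanged. By Gr\"unbaum's inequality, a cut multiplies the mass by at most $1-1/e$.

For a descent, note that $1/\delta=2/\Gamma+\tau/\Gamma^2=(\log\varphi)'(\Gamma)$. By concavity of $\log\varphi$, we get $\varphi(u-\delta)\leqslant\varphi(u)/e$ for all $u\leqslant\Gamma$. The density of $\nu$ is thus divided by at least $e$ on the half-space $\{r\geqslant\rho\}$, which carries a fraction at least $1/e$ of the mass, and it does not increase elsewhere. The mass is multiplied by at most $1-e^{-1}(1-e^{-1})\leqslant e^{-0.26}$. Therefore
\begin{equation}
\label{eq:upper}
|\nu|\leqslant e^{-0.26\,l}\Delta^3/3 .
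\end{equation}

\paragraph{Margin of a cut.} Consider a cut, and let $\theta=2\delta/\Gamma\in(0,1)$. We have $c-w=\frac{1-\theta}\theta(w-\bar w)$ and $g^\top(w-\bar w)\geqslant F(w)-F(\bar w)$. Using $\Gamma^2\geqslant\tau\delta$ and then the condition for a cut, we obtain
$$
F(w)+g^\top(c-w)-\rho\geqslant\Gamma+\frac{F(w)-F(\bar w)}\theta=\frac{d\,\Gamma}{2\delta}\geqslant\frac d2\sqrt{\frac\tau\delta}\geqslant\frac{\sqrt\tau}4\|g\|_{B^{-1}} .
$$
Since $F(w_\circ)\geqslant F(w)+g^\top(w_\circ-w)$, this implies
\begin{equation}
\label{eq:margin}
F(w_\circ)-\rho\geqslant g^\top(w_\circ-c)+\frac{\sqrt\tau}4\|g\|_{B^{-1}} .
\end{equation}

\paragraph{Lower bound.} From now on, $B$ is the matrix after $k$ iterations. As $B$ only increases, \eq{margin} holds with this matrix for all past cuts. Let
$$
S=\Big\{z\in\rb^p:\ |g^\top z|\leqslant\frac{\sqrt\tau}4\|g\|_{B^{-1}}\mbox{ for the gradients $g$ of all cuts}\Big\}.
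$$
By \eq{margin} and the assumption on $\Delta$, the polyhedron $K$ contains $(w_\circ+S)\times[F(w_\circ),\infty)$. Since $F(\bar w)>F(w_\circ)+\eps$,
$$
|\nu|\geqslant\gamma(w_\circ+S)\int_{\eps/2}^\eps\varphi\geqslant\gamma(w_\circ+S)\,e^{-2\tau/\eps}\,\frac78\,\frac{\eps^3}3 .
$$
The set $S$ is symmetric. With $s^2=\tau/(144b)$, we thus have
$$
\gamma(w_\circ+S)=e^{-\|w_\circ\|_2^2/2s^2}\int_S\cosh(w_\circ^\top z/s^2)\,\gamma(dz)\geqslant e^{-72bD^2/\tau}\gamma(S).
$$
Each dilation doubles $\det B$, because $a^\top B^{-1}a=1$ when it is made. Hence $\det(B/b)=2^m$. As $B\succcurlyeq bI$, the density of $\gamma$ is everywhere at least $2^{-m/2}$ times that of the centered Gaussian distribution $\gamma_B$ with covariance $\frac\tau{144}B^{-1}$.

Under $\gamma_B$, each constraint defining $S$ allows three standard deviations, and holds with probability at least $e^{-0.01}$. \v Sid\'ak's inequality gives $\gamma(S)\geqslant2^{-m/2}e^{-0.01\,l}$. In particular, $|\nu|>0$. Comparing with \eq{upper}, we get
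$$
\frac l4\leqslant\frac{72bD^2}\tau+\frac{2\tau}\eps+\frac m2\log2+3\log\frac\Delta\eps+\log\frac87 .
$$
The first two terms are both equal to $12D\sqrt{b/\eps}$. The result follows from $k=l+m$.

\subsection{Proof of Proposition~\ref{prop:dil}}

We can write $a_i=(bM/2)^{1/2}\xi_i$ with $\|\xi_i\|_2\leqslant1$. Let $\Xi$ be the matrix with columns $\xi_1,\dots,\xi_m$. Using $M^{-1}\preccurlyeq I$ and Hadamard's inequality,
$$
2^m=\det\Big(I+\frac1b\sum_{i=1}^ma_ia_i^\top\Big)=\det M\,\det\Big(M^{-1}+\frac12\Xi\Xi^\top\Big)\leqslant\det M\,\det\Big(I+\frac12\Xi^\top\Xi\Big)\leqslant\Big(\frac32\Big)^m\det M .
$$
We conclude with $1/\log(4/3)\leqslant3.5$.

\section{Proof of Theorem~\ref{theo:minimax}}
\label{app:minimax}

\subsection{Upper bound}

If $F'(0)=0$, we return $0$. Otherwise, we take
$$
\bar w_0=-D\frac{F'(0)}{\|F'(0)\|_2},\qquad\Delta=F(\bar w_0)-F(0)+D\|F'(0)\|_2 .
$$
By convexity, $F(\bar w_0)\leqslant F(w_\circ)+\Delta$ for all $w_\circ$ in the ball, and by \textbf{(A1)}, $\Delta\leqslant\sigma_1D^2/2$. If $\Delta\leqslant\eps$, we return $\bar w_0$. Otherwise we run the method with $b=2\mu$, where $\mu=\eps t^2/D^2$.

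Consider a dilation. For all $u\in\rb^p$, convexity and \textbf{(A1)} give
\begin{eqnarray*}
F(w)+g^\top(v-u)\ \leqslant&F(w+v-u)&\leqslant\ F(w+v)-(g+h)^\top u+\textstyle\frac12u^\top\Sigma u,\\
F(w+v)+(g+h)^\top(u-v)\ \leqslant&F(w+u)&\leqslant\ F(w)+g^\top u+\textstyle\frac12u^\top\Sigma u .
\end{eqnarray*}
Summing, we get $2h^\top u-u^\top\Sigma u\leqslant h^\top v$. Optimizing over the scale of $u$ gives $hh^\top\preccurlyeq(h^\top v)\Sigma$. By \eq{dil}, $aa^\top\preccurlyeq\Sigma\preccurlyeq\frac b2\max(I,\Sigma/\mu)$. Proposition~\ref{prop:dil} and \eq{t} then give $m\leqslant3.5\Lambda_\Sigma(\mu)\leqslant3.5t$.

Moreover, $\log(\Delta/\eps)\leqslant\log(\sigma_1/\mu)+\log(t^2/2)\leqslant2t$. By Proposition~\ref{prop:iter}, \eq{goal} can fail after $k$ iterations only if
$$k\leqslant(96\sqrt2+10.5+24)t+1\leqslant171t+1 .$$
It is thus enough to run $\lfloor171t+2\rfloor$ iterations. The initialization and each iteration take at most two queries, for a total of at most $342t+6$. Letting $t$ decrease to $\Phi(\Sigma,D,\eps)$ gives the bound on $N$.

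\subsection{Lower bound}

We combine a resisting bisection, as in~\cite{ny}, with a local smoothing of the maximum, in the spirit of~\cite{gn}. We work in an orthonormal basis in which $\Sigma$ is diagonal.

Let $T=\lfloor\Phi(\Sigma,D,\eps)/23\rfloor$, which we may assume positive, and $\mu=17^2\eps T^2/D^2$. By definition of $\Phi$, we have $\Lambda_\Sigma(\mu)\geqslant23T-17T\geqslant T\log256$. We can therefore choose integers $n_i$ with $\sum_in_i=T$ and $0\leqslant n_i\leqslant\lceil\log_+(\sigma_i/\mu)/\log256\rceil$. In particular,
\begin{equation}
\label{eq:ni}
n_i\geqslant1\quad\Rightarrow\quad256^{n_i-1}\mu\leqslant\sigma_i .
\end{equation}
Let $\beta_i=2\cdot4^{n_i}\sqrt T/D$. We consider a method with $T-1$ queries $w^1,\dots,w^{T-1}$, and we treat its output $w^T$ as one more query.

\paragraph{Affine pieces.} Each coordinate $i$ has a center $c_i$, initially $0$, and a counter $j_i$, initially $n_i$. It is \emph{active} while $j_i\geqslant1$, and we then set
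$$V_i(w)=\beta_i4^{j_i}|w_i-c_i|+16^{j_i}/3 .$$
On receiving $w^t$, we choose an active coordinate $i$ that maximizes $V_i(w^t)$, and a sign $s\in\{-1,1\}$ such that $s(w^t_i-c_i)\geqslant0$. With $j=j_i$ and the current value of $c_i$, we define
$$
\psi_t(w)=\beta_i4^js(w_i-c_i)+16^j/3-t/T .
$$
We then replace $c_i$ by $c_i-s4^j/\beta_i$, and $j_i$ by $j-1$.

If $i$ stays active, this update does not increase $V_i$ at any point, because $\frac14+\frac1{48}\leqslant\frac13$. Each piece $\psi_{t'}$ is at most $V_{i'}-t'/T$ for the coordinate $i'$ that defines it. Hence
\begin{equation}
\label{eq:order}
\psi_{t'}(w^t)\leqslant\psi_t(w^t)-1/T\ \mbox{ for }t'>t,\qquad\mbox{and}\qquad\psi_t(w^t)\geqslant16/3-1>4 .
\end{equation}
Let $c^\ast$ be the final vector of centers. It has at most $T$ nonzero entries, with $|c_i^\ast|\leqslant\frac434^{n_i}/\beta_i\leqslant D/\sqrt T$, so that $\|c^\ast\|_2\leqslant D$. After a move of length $4^j/\beta_i$, the later moves of $c_i$ have total length at most $\frac134^j/\beta_i$. Thus, for all $t$,
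\begin{equation}
\label{eq:star}
\psi_t(c^\ast)\leqslant-\tfrac2316^j+\tfrac1316^j<-1 .
\end{equation}

\paragraph{Smoothing.} Let $\psi_0=0$ and
$$
F_t(w)=\frac\eps4\max\Big\{\sum_{l=0}^tq_l\psi_l(w)-\frac{\|q\|_2^2}{2T}\ :\ q\in\rb_+^{t+1},\ \sum_{l=0}^tq_l=1\Big\}.
$$
We answer the query $w^t$ with the function $F_t$, and we set $F=F_T$. These functions are convex and differentiable. The maximizer is $q_l=T\max\{\psi_l(w)-\xi,0\}$ for a threshold $\xi$, and $q_l\leqslant1$ implies $\xi\geqslant\max_l\psi_l(w)-1/T$. A piece which is at least $1/T$ below the maximum at $w$ therefore affects neither the value nor the gradient at $w$.

By \eq{order}, all our answers are those of $F$. By \eq{star}, only $\psi_0$ matters at $c^\ast$, which is thus a global minimizer, with $F(c^\ast)=-\eps/(8T)$. Putting all the weight on $\psi_T$ gives $F(w^T)-F(c^\ast)\geqslant\frac\eps4\psi_T(w^T)>\eps$.

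It remains to check \textbf{(A1)}. As a function of $(\psi_0,\dots,\psi_T)$, the maximum is the conjugate of a $(1/T)$-strongly convex function, and has a $T$-Lipschitz gradient. Hence $F$ satisfies \textbf{(A1)} with the diagonal matrix $\frac{\eps T}4\sum_t\psi_t'\psi_t'^\top$. Its $i$-th entry is zero if $n_i=0$. Otherwise, by \eq{ni}, it is
$$
\frac{\eps T}4\beta_i^2\sum_{j=1}^{n_i}16^j\leqslant\frac{16}{15}256^{n_i}\frac{\eps T^2}{D^2}\leqslant256^{n_i-1}\mu\leqslant\sigma_i .
$$
Thus $T-1$ queries are not enough, and $N(\Sigma,D,\eps)\geqslant T$.

\section{Proof of Theorem~\ref{theo:log}}
\label{app:log}

\paragraph{Upper bounds.} For (a), \eq{trace} allows us to apply Theorem~\ref{theo:minimax} with $t=(R^2D^2/\eps)^{1/3}$.

For (c), assume that we have a point with error at most $\Delta$; initially this is the origin, with $\Delta=1$. The minimizer is within distance $D=\sqrt{2\Delta/\lambda}$ of it. The function $\hat J_\lambda$ satisfies \textbf{(A1)} with $\Sigma+\lambda I$, and $\Lambda_{\Sigma+\lambda I}(\mu+\lambda)\leqslant\Lambda_\Sigma(\mu)$. Therefore
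$$
\Phi(\Sigma+\lambda I,D,\Delta/2)\leqslant\Phi(\Sigma,D,\Delta/2)+2<(4R^2/\lambda)^{1/3}+2 .
$$
After a translation, Theorem~\ref{theo:minimax} halves the bound on the error with $O((1+R^2/\lambda)^{1/3})$ queries. We repeat this $\lceil\log_2(1/\eps)\rceil$ times.

\paragraph{Lower bound.} We use the following standard rotation argument~\cite{ny}.

\begin{lemma}
\label{lemma:chain}
Let $f:\rb^{k+1}\to\rb$ be differentiable. Assume that for all $t$, if $z_t=\dots=z_{k+1}=0$, then $\partial_jf(z)=0$ for all $j>t$. For every method with $k$ queries in $\rb^{2k+2}$, there is a matrix $U$ with orthonormal columns $u_1,\dots,u_{k+1}$ such that the output of the method on $w\mapsto f(U^\top w)$ is orthogonal to $u_{k+1}$.
\end{lemma}
\begin{proof}
Treat the output as query $k+1$. On receiving $w^t$, choose a unit vector $u_t$ orthogonal to $w^1,\dots,w^t$ and $u_1,\dots,u_{t-1}$. All later columns will be orthogonal to $w^t$ as well. The value and the gradient at $w^t$ thus depend only on $u_1,\dots,u_t$, and can be returned.
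\end{proof}

Let $\alpha=R/\sqrt2$ and $\beta=16\eps\sqrt{k+1}/D$. The number $\zeta=\beta k/\alpha$ satisfies
$$\zeta^2=\frac{512\,\eps^2k^2(k+1)}{R^2D^2}<2\eps<1,$$
and in particular $\beta\leqslant R$. We take $2k$ copies of the observation $(\beta u_1,1)$ and, for $j=1,\dots,k$, the input $\alpha(u_j-u_{j+1})$ once with each label. Then \textbf{(A2)} holds, and $\hat J_0(w)=\log2+f(U^\top w)$, with
$$
f(z)=\frac12\big[\ell(\beta z_1)-\log2\big]+\frac1{2k}\sum_{j=1}^k\log\cosh\frac{\alpha(z_j-z_{j+1})}2 .
$$
Lemma~\ref{lemma:chain} applies to $f$. The vector with all entries equal to $D/\sqrt{k+1}$ has norm $D$. As $\ell(u)\leqslant\log2-u/4$ on $[0,2]$, the value of $f$ at this vector is at most $-2\eps$.

On the other hand, assume $z_{k+1}=0$, and let $u=\alpha z_1/(2k)$. From $\ell(s)\geqslant\log2-s/2$ and Jensen's inequality,
$$
2f(z)\geqslant\log\cosh u-\zeta u\geqslant-\frac{1+\zeta}2\log(1+\zeta)-\frac{1-\zeta}2\log(1-\zeta)\geqslant-\zeta^2>-2\eps .
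$$
The output of the method thus violates \eq{goal}, which proves (b).

\section{Proof of Theorem~\ref{theo:local}}
\label{app:local}

\subsection{Proof of Proposition~\ref{prop:examples}}

Let $F$ be the log-partition function, $q_j=\exp(w^\top z_j+c_j-F(w))$, and let $q_j'$ be the same probabilities at $w'$. We have $\sum_j(q_jq_j')^{1/2}=e^{-G(w,w')}$, and $F''(w)=\frac12\sum_{j,l}q_jq_l(z_j-z_l)(z_j-z_l)^\top$. Let $A(w)$ have rows $(q_jq_l/2)^{1/2}(z_j-z_l)^\top$. Then
$$
\|A(w)-A(w')\|_F^2\leqslant\frac{R^2}2\sum_{j,l}\Big(\sqrt{q_jq_l}-\sqrt{q_j'q_l'}\Big)^2=R^2\big(1-e^{-2G(w,w')}\big)\leqslant2R^2G(w,w').
$$
For a nonnegative combination, we stack the matrices $A$, multiplied by the square roots of the coefficients, and use that $G$ is linear in $F$. For a convex quadratic function, $A$ is constant. Finally, $w\mapsto\ell(y_iw^\top x_i)$ is the log-partition function of the two points $0$ and $-y_ix_i$.

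\subsection{Analysis of one stage}

\begin{lemma}
\label{lemma:stage}
Assume \textbf{(A3)}, $\|w_\circ\|_2\leqslant D$, and that $F(\bar w_0)$ and $F(w_\circ)$ are at most $\inf F+\Delta$. Let $Q=F''(w_\circ)$, and let the integer $t$ satisfy \eq{condt} with $\eps=\Delta/4$. The safeguarded method, run with $\eps=\Delta/4$ and $b=4\Delta t^2/D^2$, reaches $F(\bar w)\leqslant F(w_\circ)+\Delta/4$ within $1700t$ queries.
\end{lemma}
\begin{proof}
With these parameters, $\tau=6\Delta t$, so that $\delta\leqslant\Gamma^2/\tau\leqslant\Delta/(6t)$ in all iterations. We show that there are fewer than $4t$ dilations. Assume on the contrary that $m=4t$ of them are made.

\emph{A single dilation.} Consider the $i$-th dilation. The first additional query did not trigger a descent, so that, with \eq{dil},
$$G(w,\bar w_i)\leqslant\tfrac12\big[F(w)-F(\bar w_i)\big]+\delta=d/2\leqslant h^\top v/2 .$$
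For $s\in[0,1]$, convexity gives $G(w,w+sv)\leqslant\frac s4[F'(w+sv)-F'(w)]^\top v\leqslant h^\top v/4$. By \textbf{(A3)} and the triangle inequality, $\|A(w+sv)-A(\bar w_i)\|_F^2\leqslant3R^2h^\top v$. It follows that
$$
H=\int_0^1F''(w+sv)\,ds\ \preccurlyeq\ 2F''(\bar w_i)+6R^2(h^\top v)I .
$$
As $h=Hv$, the Cauchy--Schwarz inequality gives $hh^\top\preccurlyeq(h^\top v)H$. With \eq{dil} and $R^2D^2\leqslant t^3$, we obtain
\begin{equation}
\label{eq:ai}
a_ia_i^\top\preccurlyeq\frac\delta{h^\top v}H\preccurlyeq2F''(\bar w_i)+6R^2\delta I\preccurlyeq2F''(\bar w_i)+\frac b4I .
\end{equation}

\emph{A common bound on the Hessians.} Let $L=\lfloor\log_2m\rfloor+1$, and
$$
C_0=A(\bar w_0)-A(w_\circ),\qquad C_i=A(\bar w_i)-A(\bar w_{\pi(i)}),\qquad P=\sum_{i=0}^mC_i^\top C_i .
$$
The sequence $i,\pi(i),\pi(\pi(i)),\dots$ reaches $0$ in at most $L$ steps. Hence $A(\bar w_i)-A(w_\circ)$ is a sum of at most $L+1$ of the matrices $C_j$, with distinct indices, and
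\begin{equation}
\label{eq:common}
F''(\bar w_i)\preccurlyeq2Q+2(L+1)P\qquad\mbox{for all }i\leqslant m .
\end{equation}
The second additional query did not trigger a descent either, so that
$$G(\bar w_i,\bar w_{\pi(i)})\leqslant\tfrac12\big[F(\bar w_{\pi(i)})-F(\bar w_i)\big]+\Delta/(6t).$$
The intervals $(\pi(i),i]$ have at most $L$ different lengths, and those of a given length are disjoint. The values $F(\bar w_i)$ are non-increasing, with total decrease at most $\Delta$. The brackets thus sum to at most $L\Delta$. Together with $G(\bar w_0,w_\circ)\leqslant\Delta$ and \textbf{(A3)}, this gives
$$
\tr P\leqslant2R^2\Big(\Delta+\frac{L\Delta}2+\frac{m\Delta}{6t}\Big)=\Big(L+\frac{10}3\Big)R^2\Delta .
$$

\emph{Counting.} By \eq{ai} and \eq{common}, we have $a_ia_i^\top\preccurlyeq\frac b2M$ for all $i\leqslant m$, with
$$
M=\max(I,16Q/b)+8(L+1)P/b .
$$
For $M_0\succcurlyeq I$ and $P_0\succcurlyeq0$, we have $\log\det(M_0+P_0)\leqslant\log\det M_0+\tr P_0$. We also have $b/16=\eps t^2/D^2$ and $L+3\leqslant\log_2(64t)$. By \eq{t} and \eq{condt},
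$$
\log\det M\leqslant\Lambda_Q(b/16)+\frac{2(L+3)^2R^2D^2}{t^2}\leqslant t+\frac t8 .
$$
Proposition~\ref{prop:dil} gives $m\leqslant3.5\cdot\frac98t<4t$, which is a contradiction.

We can now apply Proposition~\ref{prop:iter}, with $D\sqrt{b/\eps}=4t$. The target can be missed after $k$ iterations only if $k\leqslant384t+12t+12\log4+1<396t+18$. Each iteration makes at most four queries, and $1+4(396t+18)\leqslant1700t$.
\end{proof}

\subsection{Restarts}

Let $S=\lceil\log_2(\Delta_0/2\eps)\rceil\leqslant\log_2(\Delta_0/\eps)$. We run $S$ stages, with $\Delta=2^{S+1}\eps,2^S\eps,\dots,4\eps$. The first stage starts at $0$, and each of the others at the output of the previous one. In all of them, the Gaussian measure is centered at the origin.

Since $\Delta/4\geqslant\eps$, we have $\Phi(Q,D,\Delta/4)\leqslant\Phi(Q,D,\eps)$. If a stage starts with error at most $\Delta$, Lemma~\ref{lemma:stage} thus applies, and the stage ends with error at most $\eps+\Delta/4\leqslant\Delta/2$. By induction, the final error is at most $2\eps$.

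In the strongly convex case, $w_\circ$ also lies within distance $\sqrt{2\Delta/\lambda}$ of the starting point of the stage. We apply Lemma~\ref{lemma:stage}, after a translation, with the smaller of the two balls. Its radius $D'$ satisfies both $D'\leqslant D$ and $D'\sqrt{4\mu/\Delta}\leqslant\sqrt{8\mu/\lambda}$, which proves the last statement.

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Let $\alpha=4\sqrt{2k}\log k$. For $z\in\rb^{k+1}$, define
$$
r(z)=\Big(\frac{z_1-\alpha}{\sqrt k},\,z_2-z_1,\,\dots,\,z_{k+1}-z_k\Big),\qquad f(z)=\exp\sqrt{1+\|r(z)\|_2^2}.
$$
Lemma~\ref{lemma:chain} applies to $f$, and we take $F(w)=f(U^\top w)$. The linear part of $r$ has operator norm at most $2$.

Along a line on which $r$ moves at unit speed, and after a shift of the parameter, $f$ has the form $g=e^\chi$, with $\chi(s)=\sqrt{c^2+s^2}$ and $c\geqslant1$. We have $|\chi'|\leqslant1$ and $|\chi'''|\leqslant3\chi''$. Hence
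$$
|g'''|=g\,|\chi'''+3\chi'\chi''+\chi'^3|\leqslant6g\,(\chi''+\chi'^2)=6g'' ,
$$
and $F$ is convex and satisfies \eq{qsc} with $R=12$.

The minimum $e$ is attained at $w_\circ=\alpha\sum_ju_j$, whose norm is $\alpha\sqrt{k+1}\leqslant D$. We have $F''(w_\circ)\preccurlyeq4eI$, so that $\Phi(F''(w_\circ),D,\eps)\leqslant D\sqrt{4e/k^3}\leqslant20$. Moreover, $F(0)\leqslant e^{1+\alpha/\sqrt k}\leqslant3k^6$.

Finally, if $z_{k+1}=0$, then $\sqrt k\,r_1(z)+r_2(z)+\dots+r_{k+1}(z)=-\alpha$. By the Cauchy--Schwarz inequality, $\|r(z)\|_2\geqslant4\log k$. The output of the method thus has value at least $k^4>e+2\eps$.

\begin{thebibliography}{99}

\bibitem{axelsson} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.

\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010. arXiv:0910.4627.

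\bibitem{bertsimas} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. \emph{Journal of the ACM}, 51, 2004.

\bibitem{politician} S.~Bubeck and Y.~T. Lee. Black-box optimization with a politician. In \emph{ICML}, 2016.

\bibitem{carmon} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford, and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

\bibitem{doikov} N.~Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

\bibitem{gilad} R.~Gilad-Bachrach, A.~Navot, and N.~Tishby. Bayes and Tukey meet at the center point. In \emph{COLT}, 2004.

\bibitem{guzman} C.~Guzm\'an. Open problem: the oracle complexity of smooth convex optimization in nonstandard settings. In \emph{COLT}, 2015.

\bibitem{gn} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

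\bibitem{jiang} R.~Jiang and A.~Mokhtari. Accelerated quasi-Newton proximal extragradient: faster rate for smooth convex optimization. In \emph{NeurIPS}, 2023.

\bibitem{karimireddy} S.~P. Karimireddy, S.~U. Stich, and M.~Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

\bibitem{kos} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.

\bibitem{kornowski} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In \emph{COLT}, 2025.

\bibitem{laddha} A.~Laddha, Y.~T. Lee, and S.~Vempala. Strong self-concordance and sampling. In \emph{STOC}, 2020.

\bibitem{levin} A.~Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Mathematics Doklady}, 6, 1965.

\bibitem{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

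\bibitem{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30, 2007.

\bibitem{marteau} U.~Marteau-Ferey, F.~Bach, and A.~Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. arXiv:1907.01771, 2019.

\bibitem{mokhtari} A.~Mokhtari and F.~Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

\bibitem{nemirovski} A.~Nemirovski. Orth-method for smooth convex optimization. \emph{Izvestia AN SSSR, Tekhnicheskaya Kibernetika}, 2, 1982.

\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27, 1983.

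\bibitem{newman} D.~J. Newman. Location of the maximum on unimodal surfaces. \emph{Journal of the ACM}, 12, 1965.

\bibitem{shor} N.~Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.

\bibitem{sidak} Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62, 1967.

\bibitem{sun} T.~Sun and Q.~Tran-Dinh. Generalized self-concordant functions: a recipe for Newton-type methods. arXiv:1703.04599, 2017.

\bibitem{zhang} X.~Zhang, L.~Chen, C.~Liu, and J.~Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

\end{thebibliography}
\end{document}
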